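\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}_{*}}
\newcommand{\hC}{\hat C}

\title{Fluctuations of Regularized Tyler Estimators\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The regularized Tyler estimator (RTE) has two central limit theories, one for fixed dimension $N$ and one for $N$ proportional to the sample size $n$. Their centerings and variances differ, and a user has to guess which one applies. We replace them by a single theorem. Let $\rho$ be the regularization parameter, $\Sigma_0$ the fixed-dimension limit of the RTE, and $\nu=\tr(I-\rho\Sigma_0^{-1})^2$. We prove that linear functionals of the inverse RTE with bounded effective rank are approximately Gaussian around their value at $\Sigma_0^{-1}$, with the fixed-dimension variance in which $n$ is replaced by $n-\nu$. The Kolmogorov distance has the optimal order $n^{-1/2}$, uniformly in $N$, which may be bounded, comparable to $n$, or much larger. The quantity $N(1-\rho)$ may be any fixed fraction of its existence threshold $n$, and once it exceeds an absolute constant the scatter matrix is arbitrary. We also show that the jackknife overestimates the variance by the factor $n/(n-\nu)$, and we correct it from the data. This gives one confidence interval that is valid in all these regimes.
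\end{abstract}

\section{Introduction}
Adaptive detectors and beamformers use a covariance estimate through bilinear forms of its inverse. When the noise is impulsive and observations are scarce, a standard choice of estimate is the regularized version \cite{pascal,ollila} of Tyler's estimator \cite{tyler}. It ignores the amplitudes of the observations and can be defined when their number $n$ is smaller than their dimension $N$. Since it is given only implicitly, its distribution has been studied asymptotically.

Two asymptotic theories exist. In the large-$n$ regime, where $N$ is fixed, Kammoun, Couillet, Pascal and Alouini \cite{kcpa} showed that the RTE converges to a matrix $\Sigma_0$ and has Gaussian fluctuations around it. In the large-$n,N$ regime, where $N/n$ has a positive limit, the RTE has no deterministic limit in norm. It is instead close to a regularized Wishart matrix \cite{mckay}, whose bilinear forms have the same fluctuations \cite{ckp}. The two theories use different proofs and give different formulas. The choice between them is examined by simulation in \cite{kcpa}, where each is the more accurate one for some values of $(N,n)$.

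Later non-asymptotic work does not remove this choice. The results of \cite{zcs,gln,rkn} concern the concentration of the weights of the estimator when $N$ and $n$ are comparable. For the RTE, their constants depend on $N/n$ and on the scatter matrix. The results of \cite{fm,lr} are norm bounds for the unregularized estimator. The recent quantitative central limit theorem (CLT) of \cite{louart} treats strongly convex M-estimators of a vector parameter, a class that does not contain the RTE. We know of no distributional result that covers both regimes.

In this paper we show that the objects introduced in \cite{kcpa} for fixed $N$ describe the \emph{inverse} RTE in every dimension. The centering $\Sigma_0^{-1}$ needs no correction, even when the estimator is far from $\Sigma_0$. The only effect of the dimension is a loss of $\nu$ degrees of freedom in the variance. Section~\ref{sec:first} gives a random equivalent valid in all regimes. Section~\ref{sec:second} contains the main result, a Berry--Esseen bound of order $n^{-1/2}$ (Theorem~\ref{th:be}), and its data-driven version. Section~\ref{sec:which} determines when the large-$n$ formula is accurate.

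{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Hermitian transpose is $(\cdot)^*$ and $\preceq$ is the positive semi-definite order. For vectors indexed by the observations, $\langle h,h'\rangle=n^{-1}\sum_ih_ih'_i$ and $|h|_n^2=n^{-1}\sum_i|h_i|^2$. The expectation over the $i$th observation alone is $\E_i$, and $\Phi$ is the standard normal distribution function. The constants $C,c>0$ depend only on the parameter $\kappa$ introduced below, and on the order of a moment when one is being bounded.

\section{Convergence of the RTE in arbitrary dimension}
\label{sec:first}
Let $N\ge2$ and $\rho\in(0,1)$, and put
\[
m=N(1-\rho),\qquad \theta=m/n,\qquad k=n-m .
\]
\begin{assumption}\label{a1}
The observations are $x_i=\sqrt{\tau_i}\,\Sigma^{1/2}w_i$, $1\le i\le n$, where $\Sigma$ is positive definite, the $w_i$ are independent $\mathcal{CN}(0,I_N)$ vectors, and the scalars $\tau_i>0$ are arbitrary.
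\end{assumption}
This includes compound Gaussian and complex elliptical data. If $m<n$, there is almost surely a unique positive definite matrix $\hC$, the RTE, such that \cite{pascal,ollila}
\begin{equation}\label{eq:rte}
\hC=\frac mn\sum_{i=1}^n\frac{x_ix_i^*}{x_i^*\hC^{-1}x_i}+\rho I .
\end{equation}
Fix $\kappa\in(0,1)$. Let $m_0$ be a sufficiently large absolute constant.
\begin{assumption}\label{a2}
We have $m\le(1-\kappa)n$. If $m<m_0$, the condition number of $\Sigma$ is at most $1/\kappa$.
\end{assumption}
Both assumptions are in force throughout. No other relation between $N$, $n$ and $\rho$ is imposed. The second sentence of Assumption~\ref{a2} serves only to bound moments of one normalized observation.

\subsection{Review of the results obtained in the two regimes}
By \cite[Sec.~II-B]{kcpa}, the equation
\begin{equation}\label{eq:pop}
\Sigma_0=m\,\E\Big[\frac{x_1x_1^*}{x_1^*\Sigma_0^{-1}x_1}\Big]+\rho I
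\end{equation}
has a unique positive definite solution, which commutes with $\Sigma$. Define
\[
\xi_i=\sqrt m\,\frac{\Sigma_0^{-1/2}x_i}{|\Sigma_0^{-1/2}x_i|},\qquad R=\rho\Sigma_0^{-1},\qquad S=I-R,\qquad \nu=\tr S^2,\qquad\gamma=\frac\nu n .
\]
The $\xi_i$ are independent copies of a vector $\xi$ with $|\xi|^2=m$, and \eqref{eq:pop} says that $\E\xi\xi^*=S$. Hence $\tr S=m$ and $\gamma\le\theta\le1-\kappa$. Let
\[
\F X=m^{-1}\E\big[(\xi^*X\xi)\,\xi\xi^*\big].
\]
This is the operator denoted $\tilde{\bf F}$ in \cite{kcpa}, where it is computed in closed form and shown to have norm less than one. For Hermitian $A$, set
\begin{equation}\label{eq:sigma}
X_A=\Sigma_0^{-1/2}A\Sigma_0^{-1/2},\qquad \sigma^2(A)=\operatorname{Var}\Big(\xi^*\big[(\mathrm{Id}-\F)^{-1}X_A\big]\xi\Big).
\end{equation}
By \cite[Theorem 8]{kcpa} and the delta method, $\sqrt n\,\tr A(\hC^{-1}-\Sigma_0^{-1})$ converges in law to $\mathcal N(0,\sigma^2(A))$ when $N$, $\Sigma$ and $\rho$ are fixed. The proof expands $\hC$ around $\Sigma_0$.

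That expansion is not available when $m$ is proportional to $n$. In \cite{ckp}, it is assumed that $N/n$ has a positive limit, that $\|\Sigma\|$ is bounded with $\tr\Sigma=N$, and that $\rho$ stays away from $\max(0,1-n/N)$. Bilinear forms of $\hC^{-1}$ are then within $N^{-1+\varepsilon}$ of those of the inverse of a regularized Wishart matrix. This proof needs the quadratic forms $w_i^*Mw_i/N$ to concentrate, which fails for bounded $N$.

\subsection{A random equivalent for all regimes}
Take the random equivalent of \cite{kcpa} and replace $n$ by $n-m$ in its normalization:
\[
\hat\Sigma=\frac m{n-m}\sum_{i=1}^n\frac{x_ix_i^*}{x_i^*\Sigma_0^{-1}x_i}+\rho I .
\]
\begin{theorem}\label{th:first}
There is an event $\Omega$, invariant under permutations of the observations, with $\PP(\Omega^c)\le Cn^{-2}$, on which
\[
\big\|\hat\Sigma^{-1/2}\hC\,\hat\Sigma^{-1/2}-I\big\|\le n^{-2/5}.
\]
Moreover, for every deterministic $p\neq0$,
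\[
\E\Big[1_\Omega\Big(\frac{p^*\hC^{-1}p}{p^*\Sigma_0^{-1}p}-1\Big)^2\Big]\le\frac Cn .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:first}.
\end{proof}
Since $\E\hat\Sigma=\rho I+(\Sigma_0-\rho I)/(1-\theta)$, the matrix $\hC$ is not centered at $\Sigma_0$ unless $\theta$ is small. This inflation cancels the bias created by inversion. The same factor is known to correct the inversion bias of sketched covariance matrices \cite{dldm}. Here it is produced by equation \eqref{eq:rte} itself.

\section{Second order statistics in arbitrary dimension}
\label{sec:second}
We work with the whitened inverses
\[
G=\Sigma_0^{1/2}\hC^{-1}\Sigma_0^{1/2},\qquad
\Gamma=\Sigma_0^{1/2}\hat\Sigma^{-1}\Sigma_0^{1/2}=\Big(R+\frac1k\sum_{i=1}^n\xi_i\xi_i^*\Big)^{-1}.
\]
Subscripts, as in $\Gamma_i$, $\Gamma_{ij}$ or $\Gamma_J$, mean that the corresponding terms of the sum are deleted, with $k$ unchanged. Vectors and matrices are measured by
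\[
|a|_S=|S^{1/2}a|,\qquad \|X\|_S=\|S^{1/2}XS^{1/2}\|_* .
\]

We write $Y=\OO(\alpha)$ if, for every $q\ge1$, there is a number $m_q$ depending only on $q$ such that $\|Y\|_{L^q}\le C\alpha$ whenever $n\ge C$ and Assumption~\ref{a2} holds with $m_0=m_q$. We write $Y=\Os(\alpha)$ if this holds for every $q\in[1,2)$. These bounds are uniform in all indices and in all normalized test vectors and matrices. They are preserved by averaging. By H\"older's inequality, $\OO(\alpha)\OO(\beta)=\OO(\alpha\beta)$ and $\OO(\alpha)\Os(\beta)=\Os(\alpha\beta)$. The symbol $\epsilon_n$ denotes any term that is both $\OO(1)$ and $\Os(n^{-1/2})$. A bound ``on $\Omega$'' is a bound after multiplication by $1_\Omega$. Our theorems use finitely many values of $q$, and this fixes $m_0$. They are trivial for bounded $n$.

Multiplying \eqref{eq:rte} by $\hC^{-1}$ and taking traces gives $\tr\hC^{-1}=N$, that is,
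\begin{equation}\label{eq:constraint}
\tr R(G-I)=0 .
\end{equation}
Test matrices therefore matter only modulo $\bar R=R/\tr(SR)$. The inverse of $\mathrm{Id}-\F$ is not uniformly bounded, for instance as $\rho\to0$. The next lemma shows that it is bounded modulo $\bar R$.

\begin{lemma}\label{lem:dec}
Every Hermitian $X$ can be written as $X=B-\F B+\lambda\bar R$, with $B$ Hermitian, $\tr SB=0$ and $\|B\|_S+|\lambda|\le C\|X\|_S$. The map $X\mapsto(B,\lambda)$ is linear, and $B=0$ when $X=\bar R$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

The following two expansions take the place of the linearization in \cite{kcpa}. A prime denotes a quantity recomputed after $\xi_1$ is replaced by an independent copy $\xi_1'$.

\begin{lemma}\label{lem:exp}
Let $B$ be Hermitian with $\tr SB=0$ and $\|B\|_S\le1$. Put $X=B-\F B$, $y_i=\xi_i^*\Gamma_iB\xi_i$ and $f_i=\xi_i^*\Gamma_iB\Gamma_i\xi_i$. Then
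\begin{align}
\tr X(G-I)&=-\frac1n\sum_{i=1}^n(y_i-\E_iy_i)+\Os(n^{-1})&&\text{on }\Omega,\label{eq:exp1}\\
n\tr X(G-G')&=-(f_1-f_1')+\epsilon_n&&\text{on }\Omega\cap\Omega'.\label{eq:exp2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

For fixed $N$, both $y_i$ and $f_i$ are close to $\xi_i^*B\xi_i$. In general they differ, and the variance of the statistic is determined by their covariance. The reason that one proof covers all regimes is the following. Replacing $\Gamma$ by $I$, as in the large-$n$ theory, costs $\sqrt\theta$. Replacing $\xi$ by a Gaussian vector, as in the large-$n,N$ theory, costs $1/\sqrt m$. Neither is uniformly small. We arrange the estimates so that the errors involve only their product,
\begin{equation}\label{eq:product}
\sqrt\theta\cdot\frac1{\sqrt m}=\frac1{\sqrt n}.
\end{equation}

Let $H=(S\Sigma_0^{-1})^{1/2}$. For a Hermitian matrix $A$ that is not a multiple of $I$, define
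\[
r(A)=\frac{\min_{\lambda\in\mathbb R}\|H(A-\lambda I)H\|_*}{\min_{\lambda\in\mathbb R}\|H(A-\lambda I)H\|_F}\ \ge1 .
\]
Thus $r(A)^2$ is an effective rank of $A$ modulo the identity. We can now state the main result.

\begin{theorem}\label{th:be}
Let $A$ be Hermitian and not a multiple of $I$, and let $\sigma^2(A)$ be the fixed-dimension variance \eqref{eq:sigma}. Then
\[
\sup_{x\in\mathbb R}\left|\PP\left(\frac{\sqrt{n-\nu}\;\tr A(\hC^{-1}-\Sigma_0^{-1})}{\sigma(A)}\le x\right)-\Phi(x)\right|\le\frac{C\,r(A)^2}{\sqrt n},
\]
where $C$ depends only on $\kappa$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:be}.
\end{proof}

Consider a quadratic form, $A=pp^*$. Let $h_1\ge h_2$ be the two largest eigenvalues of $H^2$. For a unit vector $u$ we have $\min_\lambda\|uu^*-\lambda H^2\|_F^2\ge1-h_1^2/\|H^2\|_F^2$. Therefore
\[
r(pp^*)^2\le1+(h_1/h_2)^2\qquad\text{for every }p\ne0 .
\]
This factor can be large only when one eigenvalue of $H^2$ dominates all the others. In that case \eqref{eq:constraint} nearly determines the quadratic form in the corresponding direction. If $\Sigma$ has bounded condition number, then so does $H$ (see the proof of Lemma~\ref{lem:one}), and $r(pp^*)$ is bounded.

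The variance $\sigma^2(A)/(n-\nu)$ can be estimated without knowing the regime. Suppose $m<n-1$. Let $L_i=\tr A\hC_{(i)}^{-1}$, where $\hC_{(i)}$ is the RTE of the $n-1$ observations other than $x_i$, with the same $\rho$. Let $\bar L$ be the mean of the $L_i$, and put
\[
V_{\rm J}=\frac{n-1}n\sum_{i=1}^n(L_i-\bar L)^2,\qquad
\hat\nu=\tr(I-\rho\hC^{-1})^2,\qquad
\hat V=\frac{(n-m)^2}{n(n-2m+\hat\nu)}\,V_{\rm J}.
\]

\begin{theorem}\label{th:jack}
In the setting of Theorem~\ref{th:be},
\[
\sup_{x\in\mathbb R}\Big|\PP\Big(\hat V^{-1/2}\tr A(\hC^{-1}-\Sigma_0^{-1})\le x\Big)-\Phi(x)\Big|\le C\,r(A)\,n^{-1/4}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:jack}.
\end{proof}
The proof shows that the ordinary jackknife $V_{\rm J}$ is too large by the factor $n/(n-\nu)$. An analogous inflation is known for least squares \cite{ekp}.

\section{Which regime is accurate}
\label{sec:which}
Let $r(A)$ be bounded. The statistic of \cite{kcpa} is normalized by $\sqrt n$ instead of $\sqrt{n-\nu}$. By Theorem~\ref{th:be}, its law is within $Cn^{-1/2}$ of $\mathcal N(0,n/(n-\nu))$. Hence the large-$n$ CLT holds along a sequence of models \emph{if and only if} $\nu/n\to0$. It has accuracy $O(n^{-1/2})$ if and only if $\nu=O(\sqrt n)$.

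For an explicit example, take $\Sigma=I$ and $|p|=1$. Then $\Sigma_0=I$, $\nu=N(1-\rho)^2$ and $\F X=\frac{1-\rho}{N+1}(X+(\tr X)I)$. The law of $p^*\hC^{-1}p$ is within $Cn^{-1/2}$ of
\[
\mathcal N\left(1,\ \frac{N^2-1}{(N+\rho)^2}\cdot\frac{(1-\rho)^2}{n-N(1-\rho)^2}\right).
\]
The large-$n$ theory omits the term $N(1-\rho)^2$. The large-$n,N$ theory replaces the first fraction by one. For fixed $\rho$, the two errors in the variance are comparable when $n$ is of order $N^2$. If instead $m=n/2$ and $N/n\to\infty$, then $\nu/n\to0$. The large-$n$ formula is then correct although $N$ is much larger than $n$.

The example also shows that the rate in Theorem~\ref{th:be} is optimal. Take $N=3$ and let $\rho\to1$ with $n$ fixed. By \eqref{eq:rte}, the statistic tends, up to sign, to the standardized sum of the $n$ independent Beta$(1,2)$ variables $|p^*x_i|^2/|x_i|^2$. These have nonzero skewness, so the Edgeworth expansion gives a Kolmogorov distance of exact order $n^{-1/2}$.

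\section{Conclusions}
The fixed-dimension CLT for the inverse RTE holds in every dimension once $n$ is replaced by $n-\nu$. It holds at the classical Berry--Esseen rate, and it can be studentized from the data. We have not optimized $m_0$, the dependence on $r(A)$, or the rate in Theorem~\ref{th:jack}. The case $m/n\to1$ is not covered.

\appendices

\section{Preliminary estimates}
We use a common eigenbasis of $\Sigma$ and $\Sigma_0$. Put
\[
D=\frac{m\,\Sigma_0^{-1}\Sigma}{\tr\Sigma_0^{-1}\Sigma},\qquad z_i=D^{1/2}w_i,\qquad\chi_i=\frac{\sqrt m}{|z_i|},
\]
so that $\xi_i=\chi_iz_i$. The matrices $R$, $S$, $D$ are diagonal, with entries $1-s_j$, $s_j$, $d_j$. The letters $a,b$ denote deterministic vectors with $|a|_S,|b|_S\le1$. After conditioning, $\xi_i/\sqrt m$ is such a vector.

Every matrix $X$ is a combination $\sum_lc_la_lb_l^*$ of such vectors with $\sum_l|c_l|=\|X\|_S$, and one can take $a_l=b_l$ if $X$ is Hermitian. Estimates that are linear in $X$ need therefore be checked only in rank one. We call $m$ \emph{large} if it exceeds the threshold $m_q$ for the moments in use. Otherwise $m$ is \emph{bounded}, and the condition number of $\Sigma$ is at most $1/\kappa$. We often use \eqref{eq:product} and $\theta/\sqrt m=\sqrt m/n\le n^{-1/2}$.

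\subsection{One observation}
Define the bilinear form
\[
\psi(X,Y)=\E[\xi^*X\xi\;\xi^*Y\xi]-\tr SX\,\tr SY-\tr SXSY .
\]
\begin{lemma}\label{lem:one}
(a) We have $D/2\preceq S\preceq CD$, $a^*\xi=\OO(1)$, and $\E|a^*\xi|^2|b^*\xi|^2\ge c|a|_S^2|b|_S^2$. For large $m$, $\chi^{\pm2}=1+\OO(m^{-1/2})$.

(b) For deterministic $X,Y$, we have $\xi^*Y\xi=\tr SY+\OO(\sqrt m\,\|Y\|)$ and
\[
\|\F X\|_*\le\|X\|_S,\qquad\|\F X\|_*\le|\tr SX|+C\|X\|_S/\sqrt m .
\]

(c) We have $|\tr(D-S)X|\le C\|X\|_S/\sqrt m$ and $|\psi(X,Y)|\le C\|X\|_S\|Y\|_S/\sqrt m$.
\end{lemma}
\begin{proof}
(a) Since $\E|z|^2=m$, Jensen's inequality gives $\E\log\chi^2\ge0$. Also $\E\log|a^*z|^2\ge\log(a^*Da/2)$, because Euler's constant is less than $\log2$. Another application of Jensen's inequality gives
\[
a^*Sa\ge\tfrac12a^*Da,\qquad\E|a^*\xi|^2|b^*\xi|^2\ge\tfrac14\,a^*Da\;b^*Db .
\]
In particular $\|D\|\le2$, so $|z|^2-m=\OO(\sqrt m)$. By concavity of the logarithm, $\E e^{-u|z|^2}=\prod_j(1+ud_j)^{-1}\le(1+2u)^{-m/2}$. The negative moments of $|z|^2$ are thus at most those of a chi-square variable with $m$ degrees of freedom. For large $m$ this proves the claim on $\chi$, and hence $|a^*\xi|^2=\OO(a^*Da)$.

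Suppose now that $\Sigma$ has condition number at most $1/\kappa$. We argue as in \cite[Lemma 2]{kcpa}. The matrix $M=\Sigma^{-1}\Sigma_0$ satisfies $M=m\E[ww^*/w^*M^{-1}w]+\rho\Sigma^{-1}$. The first term lies between $(1-\rho)\lambda_{\min}(M)I$ and $(1-\rho)\lambda_{\max}(M)I$. Hence the spectrum of $M$ lies between the extreme eigenvalues of $\Sigma^{-1}$, and $D$ has condition number at most $1/\kappa$. Thus $|a^*\xi|^2\le\kappa^{-1}N|a^*z|^2/|w|^2$. Since $|w|$ and $w/|w|$ are independent, this is again $\OO(a^*Da)$. In both cases $S\preceq CD$ follows, and (a) is proved.

(b) The first claim is trivial for bounded $m$. For large $m$, let $Y^\circ=Y-m^{-1}(\tr DY)I$. Then $\xi^*Y\xi-\tr DY=\chi^2z^*Y^\circ z$. Here $z^*Y^\circ z$ is a centered Gaussian quadratic form of variance at most $8m\|Y\|^2$, so it is $\OO(\sqrt m\|Y\|)$. Subtracting the expectation gives the claim. Next, $\|\F X\|_*\le\E|\xi^*X\xi|\le\|X\|_S$. The last bound follows by duality from
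\[
m\tr Y\F X=\tr SY\,\tr SX+\E[(\xi^*Y\xi-\tr SY)\,\xi^*X\xi].
\]

(c) For bounded $m$, use (a). For large $m$, reduce to rank one and replace $\xi$ by $z$ at a cost $Cm^{-1/2}$. Then use $\E z^*Xz=\tr DX$ and Wick's formula
\begin{equation}\label{eq:wick}
\E[z^*Xz\;z^*Yz]=\tr DX\,\tr DY+\tr DXDY .
\end{equation}
\end{proof}

\subsection{The matrix $\Gamma$}
Let $\Delta_J=\Gamma_J-I$ and $\eta_i=\xi_i^*\Delta_i\xi_i/m$. Then $k+\xi_i^*\Gamma_i\xi_i=n(1+\theta\eta_i)$, so $1+\theta\eta_i\ge\kappa$. The Sherman--Morrison formula reads
\begin{equation}\label{eq:sm}
\Gamma=\Gamma_i-\frac{\Gamma_i\xi_i\xi_i^*\Gamma_i}{n(1+\theta\eta_i)},\qquad
\Gamma\xi_i=\frac{1-\theta}{1+\theta\eta_i}\,\Gamma_i\xi_i .
\end{equation}
Inserting it in $\Gamma^{-1}\Gamma=I$ gives
\begin{equation}\label{eq:id}
-\Delta=\frac1n\sum_{i=1}^n\frac{\xi_i\xi_i^*\Gamma_i}{1+\theta\eta_i}-S\Gamma .
\end{equation}

\begin{lemma}\label{lem:res}
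For every index set $J$ of bounded size, and $l\notin J$:

(a) $\|\Gamma_J\|=\OO(1)$, $|\Delta_Ja|=\OO(\sqrt\theta)$, and $a^*(\Gamma_J-\Gamma_{J\cup\{l\}})b=\OO(1/n)$;

(b) $a^*\Delta_Jb=\OO(n^{-1/2})$, and in particular $\eta_i=\OO(n^{-1/2})$;

(c) $a^*\Gamma_JS\Gamma_Jb=a^*Sb/(1-\gamma)+\OO(n^{-1/2})$.
\end{lemma}
\begin{proof}
(a) Let $Z$ be the matrix with columns $z_i$, $i\notin J$. Since $\|D\|\le2$ and $\tr D\le n$, we have $\|Z\|=\OO(\sqrt n)$. Let $\mathcal V$ be the span of the coordinates with $s_j>1-\kappa/2$. Then $\dim\mathcal V\le m/(1-\kappa/2)\le(1-\kappa/2)n$, and $d_j\ge c$ on these coordinates.

For a standard complex Gaussian $d\times n'$ matrix with $d\le(1-\kappa/3)n'$, the least singular value is below $u\sqrt{n'}$ with probability at most $(Cu)^{n'-d+1}$ \cite{edelman,cd}. Hence the minimum $\omega_0$ of $|Z^*v|/\sqrt n$ over unit vectors $v\in\mathcal V$ satisfies $1/\omega_0=\OO(1)$. Write an arbitrary $v$ as $v_1+v_2\in\mathcal V\oplus\mathcal V^\perp$, and let $Q=v^*(R+ZZ^*/n)v$. Then
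\[
|v_2|^2\le2Q/\kappa,\qquad\omega_0|v_1|\le\sqrt Q+\|Z\|\,|v_2|/\sqrt n .
\]
So $\|(R+ZZ^*/n)^{-1}\|=\OO(1)$. Moreover $\Gamma_J\preceq L(R+ZZ^*/n)^{-1}$, where $L=\max(1,\max_i|z_i|^2/m)$.

If $m\ge n^{1/4}$, then $|z_i|^2/m=1+\OO(n^{-1/8})$ in every $L^q$, and $L=\OO(1)$. If $m<n^{1/4}$, then $L=\OO(\log n)$, because $|z_i|^2/m$ is a convex combination of standard exponential variables. In this case we use
\[
\Gamma_J^{-1}-I=\frac1k\sum_{i\notin J}(\xi_i\xi_i^*-S)+\frac{m-|J|}kS .
\]
Bounding the centered sum in Frobenius norm gives $\|\Gamma_J^{-1}-I\|=\OO(n^{-1/4})$. Hence $\|\Gamma_J\|\le1+\|\Gamma_J\|\,\|\Gamma_J^{-1}-I\|=\OO(1)$.

Apply the last display to $a$. The centered summands are independent vectors of norm $\OO(\sqrt m)$, and $|Sa|\le\min(1,\sqrt m)$. So $|(\Gamma_J^{-1}-I)a|=\OO(\sqrt\theta)$, and the same holds for $|\Delta_Ja|$. In particular $|\Gamma_Ja|_S=\OO(1)$, and the third claim follows from \eqref{eq:sm}.

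(b) We take $J=\emptyset$ here and in (c). Deleting boundedly many terms changes the expectation of the sum in \eqref{eq:id} only through a factor $1+O(1/n)$, which does not affect the argument.

By (a) and Burkholder's inequality, $a^*(\Gamma-\E\Gamma)b=\OO(n^{-1/2})$. The law of $\Gamma$ is invariant under conjugation by diagonal unitary matrices, so $\E\Gamma=\diag(g_j)$ with $0<g_j\le C$. It follows that
\[
1+\theta\eta_1=\omega+\OO(n^{-1/2}),\qquad\omega=1-\theta+\theta\,\xi_1^*(\E\Gamma)\xi_1/m\ge\kappa .
\]
The expectation of the $j$th diagonal entry of \eqref{eq:id} gives
\begin{equation}\label{eq:g}
1=(1-s_j)g_j+g_j\,\E\big[|\xi_1(j)|^2/\omega\big]+O(s_j/\sqrt n).
\end{equation}
Suppose that $g=\max_jg_j\ge1$. Since $\omega\le1-\theta+\theta g$, equation \eqref{eq:g} at a maximizing index yields $1\ge g/(1-\theta+\theta g)-C/\sqrt n$. Hence $g\le1+C/\sqrt n$. The reversed inequalities give $\min_jg_j\ge1-C/\sqrt n$. Thus $\omega=1+O(n^{-1/2})$, and \eqref{eq:g} gives $g_j=1+O(s_j/\sqrt n)$. This proves (b).

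(c) By \eqref{eq:sm}, deleting one observation changes $a^*\Gamma S\Gamma b$ by $\OO(1/n+m/n^2)$. This quantity is therefore within $\OO(n^{-1/2})$ of its mean. Let $\mu=n^{-1}\E\tr S\Gamma S\Gamma\le C$. Since $\|S/n\|_S\le1$, this concentration and Lemma~\ref{lem:one}(b) give $n^{-1}\xi_1^*\Gamma_1S\Gamma_1\xi_1=\mu+\OO(n^{-1/2})$.

Multiply \eqref{eq:id} by $a^*$ on the left and by $S\Gamma b$ on the right. Expand the last $\Gamma$ in the sum by \eqref{eq:sm}, and take expectations. Up to $O(n^{-1/2})$,
\[
a^*Sb-\E a^*\Gamma S\Gamma b=\E a^*S\Gamma_1S\Gamma_1b-\mu\,\E a^*S\Gamma_1b-\E a^*S\Gamma S\Gamma b=-\mu\,a^*Sb .
\]
Testing against $S/n$ gives $\mu=(1+\mu)\gamma+O(n^{-1/2})$. So $1+\mu=(1-\gamma)^{-1}+O(n^{-1/2})$, which proves (c).
\end{proof}

We will use part (a) in the following form. If $j\in J$ and $l\notin J$, then
\begin{equation}\label{eq:del}
a^*\Gamma_J\xi_j=\OO(1),\qquad a^*(\Gamma_J-\Gamma_{J\cup\{l\}})\xi_j=\OO(\sqrt m/n)=\OO(n^{-1/2}).
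\end{equation}
This also holds for $a=\xi_i/\sqrt m$ with $i\in J\setminus\{j\}$.

\subsection{Averages over the observations}
The next lemma is a form of fluctuation averaging. The dyadic argument for its second bound is that of \cite{bkz}.

\begin{lemma}\label{lem:avg}
Let $Y_i=\OO(\alpha)$ be functions of the sample. Suppose that, for all $j\ne i$, $Y_i$ is within $\OO(\alpha/\sqrt n)$ of a variable that does not depend on $\xi_j$. Then $n^{-1}\sum_i(Y_i-\E_iY_i)$ is both $\Os(\alpha/\sqrt n)$ and $\OO(\alpha\log n/\sqrt n)$.
\end{lemma}
\begin{proof}
We may assume that $\E_iY_i=0$. The operators $1-\E_i$ are commuting orthogonal projections in $L^2$. So for $i\ne j$,
\[
|\E Y_i\bar Y_j|=\big|\E\big[(Y_i-\E_jY_i)\overline{(Y_j-\E_iY_j)}\big]\big|\le C\alpha^2/n .
\]
This gives the first bound.

For the second, pad with zeros so that the number of indices is a power of two. Let $Y_i^l$ be $Y_i$ integrated over the other observations in the dyadic block of size $2^l$ that contains $i$. By Burkholder's inequality, $Y_i^l-Y_i^{l+1}=\OO(\alpha2^{l/2}/\sqrt n)$. Within one block of size $2^l$, these differences are independent and centered given the observations outside the block. Their sum is thus $\OO(\alpha2^l/\sqrt n)$. Summing over blocks and levels gives $\OO(\alpha\sqrt n\log n)$. At the last level the $Y_i^l$ are independent and centered, and their sum is $\OO(\alpha\sqrt n)$.
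\end{proof}

Define the vector $f(X)$ and the real symmetric $n\times n$ matrix $K$ by
\[
f_i(X)=\xi_i^*\Gamma_iX\Gamma_i\xi_i,\qquad K_{ij}=\frac{1-\theta}{mn}\,|\xi_i^*\Gamma_{ij}\xi_j|^2\quad(i\ne j),\qquad K_{ii}=0 .
\]
Then $f_i(X)=\OO(\|X\|_S)$ and $K_{ij}=\OO(1/n)$. The next lemma shows that $K$ acts as the population operator $\F$ does.

\begin{lemma}\label{lem:K}
Let $B$, $y$ and $f=f(B)$ be as in Lemma~\ref{lem:exp}, and let $\sigma^2=\E(\xi^*B\xi)^2$.

(a) $(Kf)_i-f_i(\F B)$ is both $\Os(n^{-1/2})$ and $\OO(n^{-1/2}\log n)$. The same holds when one observation is deleted throughout.

(b) Both $\langle\eta,f\rangle$ and $\langle\eta,y\rangle$ equal $\tr\Delta\F B+\Os(1/n)$.

(c) Up to $\OO(n^{-1/2})$,
\[
\E_if_i=0,\qquad\E_i[(y_i-\E_iy_i)f_i]=\frac{\sigma^2}{1-\gamma},\qquad\E_if_i^2=\frac{\sigma^2}{(1-\gamma)^2}.
\]
\end{lemma}
\begin{proof}
Let $Q$ denote either $\Gamma_JB-B$ or $\Gamma_JB\Gamma_J-B$. By Lemma~\ref{lem:res} and $\tr SB=0$,
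\begin{equation}\label{eq:Q}
\|Q\|_S=\OO(\sqrt\theta),\qquad\tr SQ=\OO(n^{-1/2}).
\end{equation}
Lemma~\ref{lem:one} and \eqref{eq:product} then give
\begin{equation}\label{eq:Q2}
\|\F Q\|_*=\OO(n^{-1/2}),\qquad\tr DQ=\OO(n^{-1/2}).
\end{equation}

(a) Condition on $\xi_i$, and let $Y_j=m^{-1}|\xi_i^*\Gamma_{ij}\xi_j|^2\,\xi_j^*\Gamma_{ij}B\Gamma_{ij}\xi_j$ for $j\ne i$. By \eqref{eq:del},
\[
(Kf)_i=\frac{1-\theta}n\sum_{j\ne i}Y_j+\OO(n^{-1/2}),
\]
and Lemma~\ref{lem:avg} applies to the $Y_j$ with $\alpha=1$. By \eqref{eq:Q2} and \eqref{eq:del},
\[
\E_jY_j=\xi_i^*\Gamma_{ij}\,\F(\Gamma_{ij}B\Gamma_{ij})\,\Gamma_{ij}\xi_i=f_i(\F B)+\OO(n^{-1/2}).
\]
The factor $1-\theta$ can be dropped, because $\theta\|\F B\|_S\le C\theta/\sqrt m\le Cn^{-1/2}$. The argument is unchanged if one more index is deleted.

(b) Deleting $j\ne i$ changes $\eta_i$ by $\OO(1/n)$, and changes $f_i$ and $y_i$ by $\OO(n^{-1/2})$. So Lemma~\ref{lem:avg} applies to $\eta_if_i$ and to $\eta_iy_i$ with $\alpha=n^{-1/2}$. In both cases the conditional mean has the form $\tr\Delta_i\F B+\tr\Delta_i\F Q$, with $J=\{i\}$. The first term is $\tr\Delta\F B+\OO(1/n)$. It remains to show that
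\[
\tr\Delta_i\F Q=\E_i[\eta_i\,\xi_i^*Q\xi_i]=\OO(1/n).
\]
The integrand is $\OO(\sqrt{\theta/n})$, which suffices for bounded $m$. For large $m$, replacing $\xi_i$ by $z_i$ costs $\OO(\sqrt{\theta/n}/\sqrt m)=\OO(1/n)$. By \eqref{eq:wick} we are left with
\[
m^{-1}\big(\tr D\Delta_i\,\tr DQ+\tr D\Delta_iDQ\big).
\]
The first product is $\OO(m/n)$, by Lemma~\ref{lem:res}(b), $\|D\|_S\le m$ and \eqref{eq:Q2}. A component $aa^*$ of $B$ contributes to the second trace terms of the form $(\Delta_iDa)^*D\Delta_ia$, its conjugate, and $(\Delta_ia)^*D\Delta_iD\Delta_ia$. Each is $\OO(\theta)=\OO(m/n)$ by Lemma~\ref{lem:res}(a). This proves (b).

(c) The first claim is in \eqref{eq:Q}. The conditional covariance of $y_i$ and $f_i$ is
\[
\tr(BS\Gamma_iB\,\Gamma_iS\Gamma_i)+\psi(\Gamma_iB,\Gamma_iB\Gamma_i).
\]
By Lemma~\ref{lem:res}(b) and (c), the trace is $\tr(SBSB)/(1-\gamma)+\OO(n^{-1/2})$. By Lemma~\ref{lem:one}(c), \eqref{eq:Q} and \eqref{eq:product}, the second term is $\psi(B,B)+\OO(n^{-1/2})$. Finally $\sigma^2=\tr(SBSB)+\psi(B,B)$ and $\gamma|\psi(B,B)|\le C\theta/\sqrt m\le Cn^{-1/2}$. This gives the second claim. The third follows in the same way, with the trace $\tr(B\Gamma_iS\Gamma_iB\Gamma_iS\Gamma_i)$.
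\end{proof}

\section{Proof of Lemma \ref{lem:dec}}
\label{app:dec}
We use Doeblin's argument. Let $\mathcal MX=\F X+\tr(R\F X)\bar R$. Since $R+S=I$ and $|\xi|^2=m$,
\[
\tr S\mathcal MX=\tr\F X=\tr SX .
\]
If $X\succeq0$, Lemma~\ref{lem:one}(a) gives $\F X\succeq c\tr(SX)S/m$. Hence $\mathcal MX\succeq c\tr(SX)I/m$.

A Hermitian $X$ with $\tr SX=0$ can be written as $X_+-X_-$, where $X_\pm\succeq0$ and $\tr SX_\pm=\|X\|_S/2$. Subtract the common lower bound from $\mathcal MX_+$ and $\mathcal MX_-$. Since $\tr(SI/m)=1$, we obtain $\|\mathcal MX\|_S\le(1-c)\|X\|_S$.

For a general Hermitian $X$, set
\[
B=\sum_{j\ge0}\mathcal M^j\big(X-\tr(SX)\bar R\big).
\]
Then $\tr SB=0$ and $\|B\|_S\le2\|X\|_S/c$. Moreover $X=B-\F B+\lambda\bar R$ with $\lambda=\tr SX-\tr R\F B$, and $|\lambda|\le\|X\|_S+\|B\|_S$. \qed

\section{Proof of Theorem \ref{th:first}}
\label{app:first}
As in \cite{zcs,rkn}, we study the equations satisfied by the weights of the observations. Their linearization is $I-K$, which can be nearly singular. We invert it modulo the constraint \eqref{eq:constraint}. Below, $\Lambda$ and $\Lambda_i$ denote variables that are $\OO(1)$ and do not depend on $h$ or $t$. They are constructed symmetrically in the observations.

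\emph{Step 1: linear stability.} We claim that, on an event $\Omega_0$ with $\PP(\Omega_0^c)\le Cn^{-2}$, every $h\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:stab}
|h_j|\le|((I-K)h)_j|+\Lambda_j\big(|(I-K)h|_n+|\langle f(\bar R),h\rangle|\big),\qquad1\le j\le n .
\end{equation}
By Lemma~\ref{lem:dec}, write $(1-\theta)\xi_j\xi_j^*/m=B_j-\F B_j+\lambda_j\bar R$, with $\|B_j\|_S+|\lambda_j|\le C$. Define $u^j\in\mathbb R^n$ by $u^j_i=\xi_i^*\Gamma_{ij}B_j\Gamma_{ij}\xi_i$ for $i\ne j$, and $u_j^j=0$. For $i\ne j$,
\[
nK_{ij}=\xi_i^*\Gamma_{ij}(B_j-\F B_j+\lambda_j\bar R)\Gamma_{ij}\xi_i .
\]
Condition on $\xi_j$, apply Lemma~\ref{lem:K}(a) to the sample without $j$, and restore $j$ in $K$ and $f(\bar R)$ using \eqref{eq:del}. This gives
\[
nK_{ij}=((I-K)u^j)_i+\lambda_jf_i(\bar R)+\varepsilon_{ij},\qquad\varepsilon_{ij}=\OO(n^{-1/2}\log n).
\]
For $i=j$ the same equation defines $\varepsilon_{jj}=\OO(1)$. Hence $\mathcal E=(n^{-2}\sum_{i,j}\varepsilon_{ij}^2)^{1/2}$ is $\OO(n^{-1/2}\log n)$. The event $\Omega_0=\{\mathcal E\le1/2\}$ has the required probability. By symmetry of $K$,
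\[
h_j=((I-K)h)_j+\langle u^j,(I-K)h\rangle+\lambda_j\langle f(\bar R),h\rangle+\langle\varepsilon_{\cdot j},h\rangle .
\]
Take the norm $|\cdot|_n$ in $j$. On $\Omega_0$ the last term contributes at most $|h|_n/2$, so
\[
|h|_n\le\Lambda\big(|(I-K)h|_n+|\langle f(\bar R),h\rangle|\big).
\]
Since $|(Kh)_j|\le\Lambda_j|h|_n$, \eqref{eq:stab} follows.

\emph{Step 2: expansion in the weights.} Let $V=k^{-1/2}[\xi_1,\dots,\xi_n]$ and $P=V^*\Gamma V$, so that $0\preceq P\preceq I$. By \eqref{eq:sm},
\begin{equation}\label{eq:P}
P_{ii}=\theta+\frac{\theta(1-\theta)\eta_i}{1+\theta\eta_i},\qquad|P_{ij}|^2=\theta(1-\theta)K_{ij}+\OO(\theta n^{-3/2})\quad(i\ne j).
\end{equation}
For $t\in[-\frac12,\frac12]^n$, write $[t]=\diag(t)$ and define
\[
G(t)=(\Gamma^{-1}+V[t]V^*)^{-1},\qquad\ell_i(t)=(1+t_i)\,\xi_i^*G(t)\xi_i/k .
\]
If $\ell_i(t)=\theta$ for all $i$, then $G(t)$ solves the whitened form of \eqref{eq:rte}, so $G(t)=G$ by uniqueness. We have $\|V^*G(t)V\|\le2$ and
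\[
G(t)=\Gamma-\Gamma V[t]V^*\Gamma+\Gamma V[t]\,V^*G(t)V\,[t]V^*\Gamma .
\]
So for every vector $u$,
\[
\Big|u^*(G(t)-\Gamma)u+\frac1k\sum_jt_j|u^*\Gamma\xi_j|^2\Big|\le\frac2k\sum_jt_j^2|u^*\Gamma\xi_j|^2 .
\]
Apply this with $u=a$ and with $u=\xi_i/\sqrt k$. Use \eqref{eq:sm}, \eqref{eq:P}, the inequality $|t_j|n^{-1/2}\le t_j^2+1/n$, and the Cauchy--Schwarz inequality. With $b(t)=(n^{-1}\sum_jt_j^4)^{1/2}+1/n$, we get, for each Hermitian $X$ with $\|X\|_S\le C$,
\begin{align}
\big|\tr X(G(t)-\Gamma)+(1-\theta)\langle t,f(X)\rangle\big|&\le\Lambda\,b(t),\label{eq:t1}\\
\Big|\frac{\ell_i(t)-P_{ii}}{\theta(1-\theta)}-((I-K)t)_i\Big|&\le\Lambda_i\big(t_i^2+b(t)\big).\label{eq:t2}
\end{align}

\emph{Step 3: continuation.} Starting from $t=0$, we solve
\[
\ell_i(t)=(1-s)P_{ii}+s\theta,\qquad1\le i\le n,
\]
for $s$ increasing from $0$ to $1$. Let $\Pi=(I+[t])^{1/2}V^*G(t)V(I+[t])^{1/2}$. The Jacobian of $\ell$ in the variables $\log(1+t_j)$ has entries $\delta_{ij}\Pi_{ii}-|\Pi_{ij}|^2$. Since $R$ is positive definite, $\|\Pi\|<1$, and so $\sum_j|\Pi_{ij}|^2<\Pi_{ii}$. The Jacobian is therefore strictly diagonally dominant. The solution can be continued as long as it stays in a compact subset of $(-\frac12,\frac12)^n$.

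We have $\sum_i\ell_i(t)=N-\tr RG(t)$ and $n\theta=N-\tr R$. Along the path this gives $\tr\bar R(G(t)-\Gamma)=-s\tr\bar R\Delta$, where $\tr\bar R\Delta=\OO(n^{-1/2})$. Thus \eqref{eq:t1} bounds $\langle t,f(\bar R)\rangle$, while \eqref{eq:P} and \eqref{eq:t2} bound $(I-K)t$. By \eqref{eq:stab}, on $\Omega_0$,
\[
|t_i|\le\Lambda_i\big(n^{-1/2}+\max_jt_j^2\big).
\]
Let $\Omega=\Omega_0\cap\{\max_i\Lambda_i\le n^{1/10}/2\}$. Markov's inequality gives $\PP(\Omega^c)\le Cn^{-2}$. On $\Omega$, the bound $\max_j|t_j|\le n^{-1/4}$ implies the stronger bound $|t_i|\le2\Lambda_in^{-1/2}\le n^{-2/5}$. By continuity the stronger bound holds along the whole path, which therefore reaches $s=1$.

From now on $t$ denotes the endpoint. On $\Omega$ we have $G=G(t)$ and
\begin{equation}\label{eq:t}
t_i=\OO(n^{-1/2}),\qquad((I-K)t)_i=-\eta_i+\OO(1/n).
\end{equation}
The first claim of the theorem follows from $\max_i|t_i|\le n^{-2/5}$. The second follows from \eqref{eq:t1} and Lemma~\ref{lem:res}(b), with $X=aa^*$ and $a=\Sigma_0^{-1/2}p/|\Sigma_0^{-1/2}p|$. \qed

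\section{Proof of Lemma \ref{lem:exp}}
\label{app:exp}
\emph{Proof of \eqref{eq:exp1}.} By Lemma~\ref{lem:K}(a),
\begin{equation}\label{eq:dual}
f_i(X)=((I-K)f)_i+\Os(n^{-1/2}).
\end{equation}
By \eqref{eq:t}, the symmetry of $K$ and Lemma~\ref{lem:K}(b), it follows that on $\Omega$
\[
\langle t,f(X)\rangle=-\langle\eta,f\rangle+\Os(1/n)=-\tr\Delta\F B+\Os(1/n).
\]
Hence \eqref{eq:t1} gives
\[
\tr X(G-I)=\tr B\Delta-\theta\tr\Delta\F B+\Os(1/n).
\]
On the other hand, $\tr BS\Gamma=\E_iy_i+\OO(1/n)$. So \eqref{eq:id} gives
\[
\tr B\Delta=-\frac1n\sum_i(y_i-\E_iy_i)+\theta\langle\eta,y\rangle+\OO(1/n).
\]
The terms carrying the factor $\theta$ cancel, by Lemma~\ref{lem:K}(b).

\emph{Proof of \eqref{eq:exp2}.} Let $u$ be either a deterministic vector $a$, or $\xi_j/\sqrt m$ with $j\ge2$. On $\Omega$ we have $G-\Gamma=-GV[t]V^*\Gamma$, with $\|V^*GV\|\le2$ and $\|GV\|^2\le4\|\Gamma\|$. By \eqref{eq:t}, $|[t]V^*\Gamma u|=\OO(n^{-1/2})$. Therefore
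\begin{equation}\label{eq:GG}
|(G-\Gamma)u|=\OO(n^{-1/2}),\qquad\sum_l|u^*(G-\Gamma)\xi_l|^2=\OO(1).
\end{equation}
The terms of the last sum are exchangeable, apart from $l=j$ when $u=\xi_j/\sqrt m$. Hence $u^*(G-\Gamma)\xi_1=\epsilon_n$. Since $\xi_1$ is independent of the primed sample, the first bound in \eqref{eq:GG} gives $u^*(G'-\Gamma')\xi_1=\OO(n^{-1/2})$ on $\Omega'$.

We now work on $\Omega\cap\Omega'$. By \eqref{eq:sm} and \eqref{eq:del},
\begin{equation}\label{eq:one}
u^*G\xi_1=(1-\theta)u^*\Gamma_1\xi_1+\epsilon_n,\qquad u^*G'\xi_1=u^*\Gamma_1\xi_1+\epsilon_n .
\end{equation}
The same holds with the two samples exchanged. Also $\Gamma_1-\Gamma=k^{-1}\Gamma_1\xi_1\xi_1^*\Gamma$ and $\|P\|\le1$, so $\sum_l|u^*(\Gamma-\Gamma_1)\xi_l|^2\le|u^*\Gamma_1\xi_1|^2$. Combining this bound, its primed version and \eqref{eq:GG}, we get
\begin{equation}\label{eq:GG2}
\sum_{l\ge2}|u^*(G'-\Gamma)\xi_l|^2=\OO(1).
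\end{equation}

Let $h_l=t_l-t_l'$ for $l\ge2$, and $h_1=0$. The resolvent identity reads
\[
k(G-G')=-\sum_{l\ge2}h_l\,G\xi_l\xi_l^*G'-(1+t_1)G\xi_1\xi_1^*G'+(1+t_1')G\xi_1'\xi_1'^*G' .
\]
Suppose that $h_l=\OO(\beta)$ for all $l$. By \eqref{eq:t}, this is true for $\beta=n^{-1/2}$. Then \eqref{eq:GG}--\eqref{eq:GG2} and the Cauchy--Schwarz inequality give
\[
u^*(G-G')u=-\frac1k\sum_lh_l|u^*\Gamma\xi_l|^2-\frac{|u^*\Gamma_1\xi_1|^2-|u^*\Gamma_1\xi_1'|^2}n+\OO\Big(\frac\beta{\sqrt n}\Big)+\frac{\epsilon_n}n .
\]
Taking $u=a$ shows that, for Hermitian $Y$ with $\|Y\|_S\le C$,
\begin{equation}\label{eq:r1}
\tr Y(G-G')=-(1-\theta)\langle h,f(Y)\rangle-\frac{f_1(Y)-f_1'(Y)}n+\OO\Big(\frac\beta{\sqrt n}\Big)+\frac{\epsilon_n}n .
\end{equation}
For $u=\xi_j/\sqrt m$ we have $u^*Gu=(1-\theta)/(1+t_j)$, so $u^*(G-G')u=-(1-\theta)h_j+\OO(\beta/\sqrt n)$. Using \eqref{eq:sm} and \eqref{eq:P} on the right-hand side, we obtain
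\begin{equation}\label{eq:r2}
(1-\theta)((I-K)h)_j=K_{j1}-K'_{j1}+\OO\Big(\frac\beta{\sqrt n}\Big)+\frac{\epsilon_n}n,\qquad j\ge2 .
\end{equation}
The remaining coordinate is $((I-K)h)_1=\OO(\beta)$.

First take $\beta=n^{-1/2}$. Then \eqref{eq:r2} gives $((I-K)h)_j=\OO(1/n)$ for $j\ge2$, and hence $|(I-K)h|_n=\OO(1/n)$. By \eqref{eq:constraint} and \eqref{eq:r1} with $Y=\bar R$, also $\langle h,f(\bar R)\rangle=\OO(1/n)$. Now \eqref{eq:stab} yields $h_j=\OO(1/n)$.

We may therefore take $\beta=1/n$. For $j\ge2$ we have $f_j-f_j'=\OO(n^{-1/2})$. By \eqref{eq:dual}, \eqref{eq:r2} and Lemma~\ref{lem:K}(a), the following equalities hold up to $\Os(n^{-3/2})$:
\[
(1-\theta)\langle h,f(X)\rangle=(1-\theta)\langle(I-K)h,f\rangle=\frac{(Kf)_1-(K'f')_1}n=\frac{f_1(\F B)-f_1'(\F B)}n .
\]
Insert this in \eqref{eq:r1} with $Y=X$. Since $X+\F B=B$, we obtain \eqref{eq:exp2} with an error $\Os(n^{-1/2})$. The error is also $\OO(1)$, directly from \eqref{eq:r1}. \qed

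\section{Proof of Theorem \ref{th:be}}
\label{app:be}
\emph{Reduction.} Write $r=r(A)$ and $\sigma=\sigma(A)$. Decompose $X_A=B-\F B+\lambda\bar R$ by Lemma~\ref{lem:dec}. Since $A$ is not a multiple of $I$, we have $B\ne0$, and we scale $A$ so that $\|B\|_S=1$. With $X=B-\F B$, \eqref{eq:constraint} gives
\[
\tr A(\hC^{-1}-\Sigma_0^{-1})=\tr X(G-I).
\]
Since $(\mathrm{Id}-\F)I=R$ and $|\xi|^2$ is constant, $\sigma^2=\E(\xi^*B\xi)^2$.

We next show that $\sigma\ge c/r$. Adding a multiple of $R$ to $X_A$ does not change $B$. Therefore
\[
1\le C\min_{\lambda'}\|X_A-\lambda'R\|_S\le Cr\,\|S^{1/2}XS^{1/2}\|_F\le Cr\big(\|D^{1/2}BD^{1/2}\|_F+\|\F B\|_*\big).
\]
Here $\|\F B\|_*\le\E|\xi^*B\xi|\le\sigma$. The $L^1$ and $L^2$ norms of Gaussian quadratic forms are equivalent, so
\[
\|D^{1/2}BD^{1/2}\|_F\le C\,\E|z^*Bz|\le C\sigma\,\big\||z|^2/m\big\|_{L^2}\le C\sigma .
\]
This proves the lower bound.

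Let $v=\sigma^2/(1-\gamma)$, and define
\[
W=\sqrt{n/v}\;\tr X(G-I)\,1_\Omega,\qquad Y_i=-\frac{\Re(y_i-\E_iy_i)}{\sqrt v},\qquad F_i=-\frac{f_i}{\sqrt v}.
\]
On $\Omega$, $W$ is the statistic of the theorem. By \eqref{eq:t1} and \eqref{eq:t}, $W=\OO(r)$. Lemma~\ref{lem:exp} and $\PP(\Omega^c)\le Cn^{-2}$ give, on the whole probability space,
\begin{equation}\label{eq:W}
W=\frac1{\sqrt n}\sum_iY_i+\Os\Big(\frac r{\sqrt n}\Big),\qquad\delta:=W-W'=\frac{F_1-F_1'}{\sqrt n}+\Os\Big(\frac rn\Big).
\end{equation}

\emph{Stein's method.} We use the monotonicity argument of Shao and Zhang \cite{sz}. Fix $x$, and let $\varphi$ be the bounded solution of
\[
\varphi'(u)=u\varphi(u)+1_{\{u\le x\}}-\Phi(x).
\]
Then $|\varphi|\le1$, $|\varphi'|\le1$, and $u\varphi(u)$ is nondecreasing with $|u\varphi(u)|\le1$ \cite[Lemma 2.3]{cgs}. The function $g(u)=u\varphi(u)-1_{\{u\le x\}}$ is thus bounded and nondecreasing, and
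\[
|\varphi(W)-\varphi(W')-\delta\varphi'(W)|\le\delta\,\big(g(W)-g(W')\big).
\]
By \eqref{eq:W}, exchangeability and $\E_1Y_1=0$,
\[
\E W\varphi(W)=\frac{\sqrt n}2\,\E\big[(Y_1-Y_1')(\varphi(W)-\varphi(W'))\big]+O(r/\sqrt n).
\]
Exchanging $\xi_1$ and $\xi_1'$ shows that $\E[|Y_1-Y_1'|\,\delta\,(g(W)-g(W'))]=2\E[|Y_1-Y_1'|\,\delta\,g(W)]$. Inserting the expansion of $\delta$, we get
\begin{equation}\label{eq:stein}
\big|\E W\varphi(W)-\E U_1\varphi'(W)\big|\le\big|\E\tilde U_1g(W)\big|+Cr^2/\sqrt n .
\end{equation}
Here, with $\E'$ denoting integration over $\xi_1'$,
\[
U_1=\tfrac12\E'\big[(Y_1-Y_1')(F_1-F_1')\big],\qquad\tilde U_1=\E'\big[|Y_1-Y_1'|(F_1-F_1')\big].
\]

Define $U_i$ and $\tilde U_i$ in the same way for each $i$. Since $W$ is symmetric in the observations, we may replace $U_1$ and $\tilde U_1$ in \eqref{eq:stein} by their averages over $i$. By \eqref{eq:del}, Lemma~\ref{lem:avg} applies to both families with $\alpha=r^2$. Lemma~\ref{lem:K}(c) gives $\E_iU_i=1+\OO(r^2/\sqrt n)$, and $\E_i\tilde U_i=0$ by antisymmetry. The two averages are therefore within $Cr^2/\sqrt n$ of $1$ and $0$ in $L^1$. We conclude that
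\[
|\PP(W\le x)-\Phi(x)|=\big|\E[\varphi'(W)-W\varphi(W)]\big|\le Cr^2/\sqrt n .
\]
Removing the indicator of $\Omega$ costs at most $Cn^{-2}$. \qed

\section{Proof of Theorem \ref{th:jack}}
\label{app:jack}
Keep the normalization of Appendix~\ref{app:be}. Each sample of size $n-1$ satisfies Assumption~\ref{a2} with $\kappa/2$ in place of $\kappa$, and has the same $m$, $\Sigma_0$ and $B$. We work on the intersection of $\Omega$ with the $n$ corresponding events for these samples. Its probability is at least $1-C/n$.

\emph{The jackknife.} The sample without $j$ is obtained from the sample without $i$ by replacing $\xi_j$ with $\xi_i$. So \eqref{eq:exp2} applies to $L_i-L_j$, with the matrix $\Gamma_{ij}$ built from $k-1$ instead of $k$. By the resolvent identity, this change moves $\Gamma_{ij}a$ by $\OO(1/n)$ in norm, because $(I-R\Gamma_{ij})a=Sa-R\Delta_{ij}a$ has norm $\OO(1)$. Together with \eqref{eq:del}, this gives
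\[
(n-1)(L_i-L_j)=f_i-f_j+\epsilon_n .
\]
Apply Lemma~\ref{lem:avg} to $f_i$ and $f_i^2$, and use Lemma~\ref{lem:K}(c). We obtain
\[
nV_{\rm J}=\frac{n-1}{2n}\sum_{i,j}(L_i-L_j)^2=\frac{\sum_{i,j}(f_i-f_j)^2}{2n(n-1)}+\Os(n^{-1/2})=\frac{\sigma^2}{(1-\gamma)^2}+\Os(n^{-1/2}).
\]

\emph{The correction factor.} The matrices $\rho\hC^{-1}$ and $RG$ are similar. Hence
\[
m-\hat\nu=\tr(I-RG)RG=\frac1k\sum_i(1+t_i)\,\xi_i^*GRG\xi_i .
\]
By \eqref{eq:t}, \eqref{eq:GG}, \eqref{eq:sm}, Lemma~\ref{lem:avg} and Lemma~\ref{lem:res}(c),
\[
\frac1k\sum_i(1+t_i)|a^*G\xi_i|^2=\frac{1-\theta}n\sum_i|a^*\Gamma_i\xi_i|^2+\OO(n^{-1/2})=\frac{1-\theta}{1-\gamma}\,a^*Sa+\Os(n^{-1/2}).
\]
Since $\|R\|_S=\tr SR=n(\theta-\gamma)$, it follows that
\[
\frac{n-2m+\hat\nu}n=1-\theta-\frac{(1-\theta)(\theta-\gamma)}{1-\gamma}+\Os(n^{-1/2})=\frac{(1-\theta)^2}{1-\gamma}+\Os(n^{-1/2}).
\]
The left-hand side equals $n^{-1}\tr(I-\Pi)^2$, with $\Pi$ as in Appendix~\ref{app:first}. It is at least $(1-\theta)^2$, because $\Pi_{ii}=\theta$. We may therefore take reciprocals, and the correction factor in $\hat V$ is $1-\gamma+\epsilon_n$.

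The two estimates give $n\hat V/v=1+\Os(r^2/\sqrt n)$. We may assume that $\varepsilon=rn^{-1/4}\le1/2$. By Markov's inequality, $|n\hat V/v-1|\le\varepsilon$ outside an event of probability at most $C\varepsilon$. Since $\sup_x|\Phi(x\sqrt{1\pm\varepsilon})-\Phi(x)|\le C\varepsilon$, the result follows from Theorem~\ref{th:be}. \qed

\begin{thebibliography}{99}
\bibitem{pascal} F. Pascal, Y. Chitour and Y. Quek, ``Generalized robust shrinkage estimator and its application to STAP detection problem,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{ollila} E. Ollila and D. E. Tyler, ``Regularized M-estimators of scatter matrix,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{tyler} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol. 15, 1987.
\bibitem{kcpa} A. Kammoun, R. Couillet, F. Pascal and M.-S. Alouini, ``Convergence and fluctuations of regularized Tyler estimators,'' arXiv:1504.01252, 2015.
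\bibitem{mckay} R. Couillet and M. McKay, ``Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators,'' \emph{J. Multivariate Anal.}, vol. 131, 2014.
\bibitem{ckp} R. Couillet, A. Kammoun and F. Pascal, ``Second order statistics of robust estimators of scatter. Application to GLRT detection for elliptical signals,'' \emph{J. Multivariate Anal.}, vol. 143, 2016.
\bibitem{zcs} T. Zhang, X. Cheng and A. Singer, ``Mar\v{c}enko--Pastur law for Tyler's M-estimator,'' \emph{J. Multivariate Anal.}, vol. 149, 2016.
\bibitem{gln} J. Goes, G. Lerman and B. Nadler, ``Robust sparse covariance estimation by thresholding Tyler's M-estimator,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{rkn} E. Romanov, G. Kur and B. Nadler, ``Tyler's and Maronna's M-estimators: non-asymptotic concentration results,'' arXiv:2206.10167, 2022.
\bibitem{fm} C. Franks and A. Moitra, ``Rigorous guarantees for Tyler's M-estimator via quantum expansion,'' in \emph{Proc. COLT}, 2020.
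\bibitem{lr} L. C. Lau and A. Ramachandran, ``Optimal bounds for Tyler's M-estimator for elliptical distributions,'' arXiv:2510.13751, 2025.
\bibitem{louart} C. Louart, ``A central limit theorem for regularized M-estimators,'' arXiv:2608.15034, 2026.
\bibitem{dldm} M. Derezi\'nski, Z. Liao, E. Dobriban and M. W. Mahoney, ``Sparse sketches with small inversion bias,'' in \emph{Proc. COLT}, 2021.
\bibitem{ekp} N. El Karoui and E. Purdom, ``Can we trust the bootstrap in high-dimensions? The case of linear models,'' \emph{J. Mach. Learn. Res.}, vol. 19, 2018.
\bibitem{edelman} A. Edelman, ``Eigenvalues and condition numbers of random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 9, 1988.
\bibitem{cd} Z. Chen and J. J. Dongarra, ``Condition numbers of Gaussian random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 27, 2005.
\bibitem{bkz} O. Bousquet, Y. Klochkov and N. Zhivotovskiy, ``Sharper bounds for uniformly stable algorithms,'' in \emph{Proc. COLT}, 2020.
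\bibitem{sz} Q.-M. Shao and Z.-S. Zhang, ``Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs,'' \emph{Ann. Probab.}, vol. 47, 2019.
\bibitem{cgs} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\end{thebibliography}
\end{document}
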